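# On Superlinear Convergence for Constrained Optimization with Irregular Null Space Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, near a regular solution with square-Dini Hessians and null space basis, the Coleman–Conn method remains Q-superlinear when the basis is multiplied by matrices $T_k$ near the identity with small $p$-variation, $p<2$. For $p>1$ we also require linear constraints, or a simple update criterion, or a logarithmic rate for $T_k\to I$. Examples with nonorthonormal bases show that $p=2$ fails even for a quadratic program, and that every $p>1$ fails if the extra requirement is dropped.

*Mathematics Subject Classification.* 65K05, 90C53, 90C55.

*Key words and phrases.* Equality constraints, reduced Hessian, quasi-Newton method, Dennis–Moré condition, null space basis, $p$-variation.

## 1. Introduction

Coleman [6] characterizes superlinear convergence of approximate quasi-Newton SQP methods by a projected form of the Dennis–Moré condition [9]. His development culminates in a local convergence theorem [6, Theorem 17] for the method of Coleman and Conn [7], whose one-step rate was first obtained by Byrd [2]. The characterization allows the null space basis to be multiplied at each iteration by an arbitrary well-conditioned matrix $T_k$. The convergence theorem, however, needs a basis that is a Lipschitz function of the point, a restriction Coleman singles out in his concluding remarks. We ask how irregular $\{T_k\}$ may be.

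Earlier work constructs regular bases [8, 11] or transforms the matrix when the basis changes [5]. Byrd and Nocedal [4] allow any positive definite initial matrix in a line search method and also study the choice of basis. As far as we know, all superlinear results for an untransformed matrix rest on summable changes of basis, that is, on finite 1-variation. As for the data, the weakest modulus condition we have found in the literature is the square-Dini condition used by An [1] for an unconstrained BFGS method.

We replace finite 1-variation by small $p$-variation, $p<2$, and assume only square-Dini Hessians. The exponent comes from Young's inequality [15], as it does for differential equations driven by irregular signals [13]. The new ingredient, proved in Section 2, is that the quasi-Newton matrices have bounded $q$-variation for $q>2$ when each step follows the preceding secant residual.

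Section 3 contains the convergence theorem. For $p>1$ it requires linear constraints, or skipping the update on very short tangential steps, or a logarithmic rate for $T_k\to I$. Section 4 shows, using nonorthonormal bases, that $p<2$ is optimal in the first two cases. It also shows that without any of the three requirements only $p=1$ is admissible.

## 2. Secant updates in a moving basis

The $p$-variation of a sequence $X=\{X_k\}$ on an interval $J$ of indices is
$$\|X\|_{p,J}=\sup\Big(\sum_i\|X_{k_{i+1}}-X_{k_i}\|^p\Big)^{1/p},$$
the supremum being over finite increasing sequences in $J$. We omit $J$ when it contains all indices. This seminorm is nonincreasing in $p$, and its $p$th power is superadditive over nonoverlapping intervals. If it is finite, then $X_k$ converges and the variation of the tails tends to zero. Also,
$$\|X\|_{p',J}\le\|X\|_{p,J}^{p/p'}\,\sup_{j,l\in J}\|X_j-X_l\|^{1-p/p'}\qquad(p'>p).\tag{1}$$

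We use Young's inequality [15] in the following form. If $1/p+1/q>1$, $J=[j,l]$, and the $\Theta_k$ are linear maps between fixed finite-dimensional spaces, then
$$\Big\|\sum_{k=j}^{l-1}\Theta_{k+1}(X_{k+1}-X_k)\Big\|\le C\big(\|\Theta_l\|+\|\Theta\|_{q,J}\big)\|X\|_{p,J},\tag{2}$$
where $C$ depends only on $p$, $q$ and the spaces.

Fix $\phi\in[0,1]$. For a symmetric positive definite $B$ of order $m$ and $y^Th>0$, put $r=y-Bh$, $d=r-(r^Th/y^Th)y$, and
$$U(B,h,y)=B+\frac{ry^T+yr^T}{y^Th}-\frac{r^Th}{(y^Th)^2}\,yy^T-\phi\,\frac{dd^T}{h^TBh}.\tag{3}$$
This is the convex Broyden class, with DFP at $\phi=0$ and BFGS at $\phi=1$. The result is positive definite, maps $h$ to $y$, and is unaffected by a common scaling of $h$ and $y$. Moreover, $U(S^TBS,S^{-1}h,S^Ty)=S^TU(B,h,y)S$ for nonsingular $S$.

*Notational note.* Norms are Euclidean or induced. The letter $C$ and the symbol $O$ refer to constants that may change from line to line. In this section they depend only on $m$, $p$, $q$ and a spectral bound $K$. They never depend on the number of iterations.

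The first lemma is a trace estimate of a classical kind; compare [3] and [1, Theorem 3.2]. Let $\Psi(B)=\operatorname{tr}(B+B^{-1}-2I)\ge0$.

**Lemma 1.** *Let $B$ have spectrum in $[1/K,K]$, and let $\|u\|=1$ and $\|y-u\|\le\delta\le1/2$. Put $B'=U(B,u,y)$ and $\rho=\|y-Bu\|$. Then $\|B'\|+\|(B')^{-1}\|\le C$, $\|B'-B\|\le C\rho$, and*
$$\Psi(B')\le\Psi(B)-C^{-1}\rho^2+C\delta^2.\tag{4}$$

*Proof.* The first bound follows by compactness and the second from (3). Let $\tilde B=U(B,u,u)$ and $P=I-uu^T$. For DFP,
$$\tilde B=PBP+uu^T,\qquad \tilde B^{-1}=B^{-1}-\frac{B^{-1}uu^TB^{-1}}{u^TB^{-1}u}+uu^T.$$
Taking traces and using the Cauchy–Schwarz inequality gives
$$\Psi(\tilde B)\le\Psi(B)-u^T(B+B^{-1}-2I)u\le\Psi(B)-\|Bu-u\|^2/K.$$
Exchanging $B$ and $B^{-1}$ proves this for BFGS, and convexity of $\Psi$ extends it to all $\phi$. Note that $\|Bu-u\|^2\ge\rho^2/2-\delta^2$.

Now $B'-\tilde B=O(\delta)$. In (3) we have $\|Py\|\le\delta$ and $d=O(\rho)$, and $d$ changes by $O(\delta)$ when $y$ is replaced by $u$. Hence $P(B'-\tilde B)P=O(\delta\rho+\delta^2)$. The gradient $I-\tilde B^{-2}$ of $\Psi$ at $\tilde B$ annihilates $u$, so Taylor's theorem gives $\Psi(B')-\Psi(\tilde B)=O(\delta\rho+\delta^2)$. Absorbing the term $\delta\rho$ yields (4). ∎

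For the rest of this section, fix $1\le p<2$ and $q>2$ with $1/p+1/q>1$. Let $B_0,\dots,B_N$ have spectra in $[1/K,K]$, let $\|T_k-I\|\le1/2$ and $\|T\|_p\le1$, and suppose that for $k<N$
$$B_k'=U(B_k,u_k,y_k),\qquad T_{k+1}^TB_{k+1}T_{k+1}=T_k^TB_k'T_k,\tag{5}$$
where $\|u_k\|=1$ and $\|y_k-u_k\|\le\delta_k\le1/2$. Put
$$r_k=y_k-B_ku_k,\quad\rho_k=\|r_k\|,\quad\eta_k=\|T_{k+1}-T_k\|,\quad R=1+\|B\|_q.$$
An update may also be skipped, in which case $B_k'=B_k$ and $u_k=y_k=r_k=0$. By Lemma 1, all $B_k$ and $B_k'$ lie in a fixed compact convex set $\mathcal B$ of positive definite matrices, and $\|B_{k+1}-B_k'\|\le C\eta_k$.

**Lemma 2.** *Let $0<\tau\le1$. Let $G$ be a scalar or matrix function on $\mathcal B$ whose derivative is bounded by $C$ and has Lipschitz constant $C/\tau$. For any $M$ nonoverlapping intervals $[j,l]\subset[0,N]$,*
$$\sum_{[j,l]}\Big\|\sum_{k=j}^{l-1}\big(G(B_{k+1})-G(B_k')\big)\Big\|\le C\big(M^{1/2}+R/\tau\big)\|T\|_p.\tag{6}$$

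*Proof.* By (5), $B_k'=(I+X)^TB_{k+1}(I+X)$ with $X=(T_{k+1}-T_k)T_k^{-1}$. Therefore
$$G(B_k')-G(B_{k+1})=\Theta_{k+1}(T_{k+1}-T_k)+O(\eta_k^2/\tau),$$
where $\Theta_k(X)=DG(B_k)[B_kXT_k^{-1}+(B_kXT_k^{-1})^T]$. We have $\|\Theta_k\|\le C$ and $\|\Theta\|_{q,J}\le C(\|B\|_{q,J}+\|T\|_{p,J})/\tau$. By (2), the term of (6) belonging to $J$ is at most
$$C\|T\|_{p,J}+C\tau^{-1}\big(\|B\|_{q,J}+\|T\|_{p,J}\big)\|T\|_{p,J}.$$
Sum over $J$ using Hölder's inequality and superadditivity, and note that $M^{1-1/p}\le M^{1/2}$. ∎

It remains to bound $R$. In unconstrained minimization with unit steps, the secant residual is the new gradient and so determines the next step. Condition (7) is an approximate form of this fact.

**Theorem 3.** *Suppose in addition that*
$$\operatorname{dist}\big(r_k,\operatorname{span}\{B_{k+1}u_{k+1}\}\big)\le\delta_k\rho_k+\kappa_k\qquad(k<N-1),\tag{7}$$
*where $\kappa_k\ge0$, $\sum\kappa_k\le1$ and $\sum\delta_k^2\le1$. Then $\|B\|_q\le C$ and*
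$$\Psi(B_N)+C^{-1}\sum_{k<N}\rho_k^2\le\Psi(B_0)+C\sum_{k<N}\delta_k^2+C\|T\|_p.\tag{8}$$

*Proof.* Sum (4) and apply Lemma 2 with $G=\Psi$ and $M=\tau=1$:
$$\Psi(B_N)+C^{-1}\sum\rho_k^2\le\Psi(B_0)+C\sum\delta_k^2+CR\|T\|_p.\tag{9}$$
In particular $\sum\rho_k^2\le CR$. It suffices to prove $R\le C$.

We approximate $E=B-I$ by a function that is nearly unchanged by the updates. For $0<\tau\le1$ define
$$F(B)=E^3(E^2+\tau^2I)^{-1}=E-\tau^2\operatorname{Re}(E-\mathrm i\tau I)^{-1}.$$
Then $\|F(B)-E\|\le\tau/2$, and
$$DF(B)[X]=\operatorname{Re}(X-\Gamma X\Gamma),\qquad\Gamma=(I+\mathrm iE/\tau)^{-1}.$$
We use this formula for nonsymmetric $X$ as well. Since $\|\Gamma\|\le1$ and $\Gamma$ has Lipschitz constant $1/\tau$, the derivative $DF$ is bounded by $2$ and has Lipschitz constant $2/\tau$. Since $\Gamma^T=\Gamma$ and $\|x-\Gamma x\|\le\|Ex\|/\tau$,
$$\|DF(B)[xz^T]\|\le\big(\|Ex\|\,\|z\|+\|x\|\,\|Ez\|\big)/\tau.\tag{10}$$

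Consider an update with $k<N-1$ that is not skipped. Let $\hat r_k$ be the orthogonal projection of $r_k$ onto $\operatorname{span}\{B_{k+1}u_{k+1}\}$. The matrix $E_{k+1}=B_{k+1}-I$ commutes with $B_{k+1}$, and $\|E_{k+1}u_{k+1}\|\le\rho_{k+1}+\delta_{k+1}$. Also $(B_k'-I)y_k=B_k'(y_k-u_k)$. Hence
$$\|E_{k+1}\hat r_k\|\le C\rho_k(\rho_{k+1}+\delta_{k+1}),\qquad\|E_{k+1}y_k\|\le C(\delta_k+\eta_k).$$
By (3), $B_k'-B_k$ is a combination, with bounded coefficients, of $r_ky_k^T$, $y_kr_k^T$, $r_kr_k^T$ and $\rho_ky_ky_k^T$. By (7), replacing $r_k$ with $\hat r_k$ in these products causes an error $O(\delta_k\rho_k+\kappa_k)$. Furthermore,
$$F(B_k')-F(B_k)=DF(B_{k+1})[B_k'-B_k]+O\big(\rho_k(\rho_k+\eta_k)/\tau\big).$$
Applying (10) at $B_{k+1}$, we obtain
$$\|F(B_k')-F(B_k)\|\le\frac C\tau\big(\rho_k^2+\rho_{k+1}^2+\delta_k^2+\delta_{k+1}^2+\eta_k^2\big)+C\kappa_k.$$
Skipped updates contribute nothing, and the last update contributes at most $C$. As $\sum\eta_k^2\le\|T\|_p^2\le1$,
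$$\sum_{k<N}\|F(B_k')-F(B_k)\|\le CR/\tau.\tag{11}$$

Now take any $M$ nonoverlapping intervals. Combining $\|F(B)-E\|\le\tau/2$, (11), and Lemma 2 with $G=F$ gives
$$\sum_{[j,l]}\|B_l-B_j\|\le C\big(M\tau+M^{1/2}+R/\tau\big).$$
If $M\ge R$, the choice $\tau=(R/M)^{1/2}$ bounds the sum by $C(MR)^{1/2}$. If $M<R$, the same bound holds because each term is at most $C$. Thus, in any partition, the $M$th largest increment of $B$ is at most $C(R/M)^{1/2}$. Since $q>2$,
$$R\le1+CR^{1/2}\Big(\sum_{M\ge1}M^{-q/2}\Big)^{1/q}\le CR^{1/2}.$$
Hence $R\le C$, and (9) gives (8). ∎

## 3. Superlinear convergence for the Coleman–Conn algorithm

The problem is to minimize $f(x)$ subject to $c(x)=0$, where $c:\mathbf R^n\to\mathbf R^t$ and $m=n-t\ge1$. Let $A(x)$ have the constraint gradients as its columns, and let $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Let the columns of $Z(x)$ be a reference basis for $\operatorname{null}(A(x)^T)$, not necessarily orthonormal. We assume:

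(A₁) $f$ and $c$ are twice continuously differentiable near $x_*$.

(A₂) $c(x_*)=0$, $\nabla L(x_*,\lambda_*)=0$, and $A(x_*)$ has rank $t$.

(A₃) $\nabla^2L_*=\nabla_x^2L(x_*,\lambda_*)$ is positive definite on $\operatorname{null}(A(x_*)^T)$.

(A₄) Near $x_*$, each of $\nabla^2f$, $\nabla^2c_i$ and $Z$ differs from its value at $x_*$ by at most $\omega(\|x-x_*\|)$, where $\omega$ is nondecreasing and $\int_0^1\omega(s)^2\,ds/s<\infty$.

We call $x_*$ regular when (A₁)–(A₃) hold; (A₄) is the square-Dini condition. We may suppose $\omega(s)\ge s$. From here on, constants may also depend on the problem and on $Z$.

### 3.1. The algorithm

We are given a symmetric positive definite $H_0$ of order $m$ and points $x_0$, $z_{-1}$ with $A(z_{-1})^T(x_0-z_{-1})=0$. The usual choice is $z_{-1}=x_0$. Iteration $k$ is as follows.

1. With $A=A(z_{k-1})$, set $v_k=-A(A^TA)^{-1}c(x_k)$ and $z_k=x_k+v_k$.
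2. Choose a basis $Z_k=Z(z_k)T_k$, and let $\lambda_k$ minimize $\|\nabla L(z_k,\lambda)\|$.
3. Solve $H_k\bar h_k=-Z_k^T\nabla f(z_k)$ and set $x_{k+1}=z_k+Z_k\bar h_k$.
4. With $\gamma_k=\nabla L(x_{k+1},\lambda_k)-\nabla L(z_k,\lambda_k)$, set $H_{k+1}=U(H_k,\bar h_k,Z_k^T\gamma_k)$. Skip the update if $\bar h_k=0$.

For orthonormal $Z$, $T_k\equiv I$ and $\phi\in\{0,1\}$, this is the algorithm of [6, Section 4.1]. Call iteration $k$ *short* if
$$\|x_{k+1}-z_k\|\le\theta_k\|v_k\|,\qquad\theta_k=\|z_k-z_{k-1}\|^{1/2}.\tag{12}$$
The optional *update criterion* skips the update on all short iterations. It needs no further evaluations. Criteria that compare the two components of the step were used by Nocedal and Overton [14].

Let $W=(Z_*^T\nabla^2L_*Z_*)^{1/2}$, where $Z_*=Z(x_*)$. Replacing $Z$, $T_k$, $H_k$ by $ZW^{-1}$, $WT_kW^{-1}$, $W^{-1}H_kW^{-1}$ leaves the iterates unchanged and alters the hypotheses below only by constant factors. In the proofs we therefore take $Z_*^T\nabla^2L_*Z_*=I$. Define
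$$B_k=T_k^{-T}H_kT_k^{-1},\qquad h_k=T_k\bar h_k,\qquad g_k=Z(z_k)^T\nabla f(z_k)=-B_kh_k.$$
Then (5) holds with $u_k=h_k/\|h_k\|$ and $y_k=Z(z_k)^T\gamma_k/\|h_k\|$, with the convention of Section 2 for skipped updates. Finally, put
$$e_k=\|x_k-x_*\|,\qquad\sigma_k=\max\{e_k,\|z_{k-1}-x_*\|\}.$$

**Lemma 4.** *Let (A₁)–(A₄) hold, let $B_k$ have spectrum in $[1/K,K]$, and let $\sigma_k$ be sufficiently small. With $\delta_k=C\omega(Ce_k)$:*

(a) *$\|v_k\|+\|h_k\|+\sigma_{k+1}\le Ce_k$ and $\|y_k-u_k\|\le\delta_k$.*

(b) *$e_{k+1}\le C(\rho_k+\sigma_k^{1/2})e_k$. If iteration $k$ is short, then $e_{k+1}\le C\sigma_k^{1/2}e_k$.*

(c) *If iteration $k$ is not short and $B_{k+1}$ also has spectrum in $[1/K,K]$, then (7) holds with $\kappa_k=C\sigma_k^{1/2}$.*

*Proof.* The first bound in (a) follows from $c(x_*)=0$ and $g_k=Z(z_k)^T\nabla L(z_k,\lambda_*)$. For the second, write
$$Z(z_k)^T\gamma_k=Z(z_k)^T\int_0^1\nabla^2L\big(z_k+s(x_{k+1}-z_k),\lambda_k\big)\,ds\;Z(z_k)h_k,$$
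and use (A₄) and $\lambda_k-\lambda_*=O(e_k)$.

The vectors $x_k-z_{k-1}$ and $v_k$ are orthogonal, so the segment from $x_k$ to $z_k$ lies within $\theta_k^2$ of $z_{k-1}$. Hence $c(z_k)=O(\theta_k^2\|v_k\|)$. Also $c(x_{k+1})=c(z_k)+O(\|h_k\|^2)$. Thus
$$\|v_{k+1}\|\le C\big(\theta_k^2\|v_k\|+\|h_k\|^2\big),\qquad\theta_k^2\le C\sigma_k.\tag{13}$$

Let $P(x)$ be the orthogonal projector onto $\operatorname{null}(A(x)^T)$; it is continuously differentiable. Put $G=\nabla L(x_{k+1},\lambda_k)$ and $\bar r_k=Z(z_k)^TG$. If the update is not skipped, then $\bar r_k=\|h_k\|r_k$. Since $\nabla L(z_k,\lambda_k)=P(z_k)\nabla f(z_k)=O(\|h_k\|)$, we have $G=O(\|h_k\|)$. Therefore
$$g_{k+1}=Z(z_{k+1})^TP(z_{k+1})\nabla L(z_{k+1},\lambda_k)=Z(z_{k+1})^TP(z_k)G+O\big(\|h_k\|^2+\|v_{k+1}\|\big).$$
But $Z(z_k)^TP(z_k)G=\bar r_k$ and $\|P(z_k)G\|\le C\|\bar r_k\|$. By (A₄),
$$\|g_{k+1}-\bar r_k\|\le\delta_k\|\bar r_k\|+C\big(\|h_k\|^2+\|v_{k+1}\|\big).\tag{14}$$

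The map $x\mapsto(P(x)\nabla f(x),c(x))$ vanishes at $x_*$. Its derivative there, $s\mapsto(P(x_*)\nabla^2L_*s,A(x_*)^Ts)$, is injective by (A₃). Together with (13) and (14), this gives
$$e_{k+1}\le C\big(\|g_{k+1}\|+\|v_{k+1}\|\big)\le C\big(\|\bar r_k\|+\sigma_ke_k\big).$$
On a short iteration $\|\bar r_k\|\le C\|h_k\|\le C\theta_ke_k$. Otherwise $\|\bar r_k\|=\rho_k\|h_k\|$. This proves (b).

If iteration $k$ is not short, (12) and (13) give $\|h_k\|^2+\|v_{k+1}\|\le C\sigma_k^{1/2}\|h_k\|$. Either $g_{k+1}\in\operatorname{span}\{B_{k+1}u_{k+1}\}$, or update $k+1$ is skipped. In the latter case iteration $k+1$ is short, so $\|g_{k+1}\|\le C\|v_{k+1}\|$. In both cases, dividing (14) by $\|h_k\|$ proves (c). ∎

### 3.2. Local convergence

We read $0/0$ and $|\log0|^{-\beta}$ as $0$.

**Theorem 5.** *Let (A₁)–(A₄) hold, and let $1\le p<2$, $K\ge1$ and $\beta>0$. There exist $\varepsilon,\Delta>0$ with the following property. Suppose that $\sigma_0\le\varepsilon$, that $H_0$ has spectrum in $[1/K,K]$, and that the bases are chosen, possibly adaptively, so that*
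$$\|T_0-I\|+\|T\|_p\le\Delta.\tag{15}$$
*Suppose also that one of the following holds:*

(i) *the constraints are linear, or the update criterion is used;*

(ii) *$\|T_k-I\|\le|\log e_k|^{-\beta}$ for all $k$;*

(iii) *$p=1$.*

*Then the algorithm is well defined, $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and the sequences*
$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\qquad\text{and}\qquad\frac{\|(H_k-Z_k^T\nabla^2L_*Z_k)\bar h_k\|}{\|x_{k+1}-x_k\|}\tag{16}$$
*are square summable. In particular, $x_k\to x_*$ Q-superlinearly. In case (i), $\{H_k\}$ also converges.*

*Proof.* Take $\Delta$ so small that $\|T_k-I\|\le1/2$. Then $\Psi(B_0)\le K_0$, where $K_0$ is determined by $K$ and the problem. For a small $\varepsilon_1\ge\varepsilon$, we prove by induction that
$$\Psi(B_k)\le K_0+1,\qquad\sigma_k\le\varepsilon_1.\tag{17}$$
Assume (17) for $k<N$. Sublevel sets of $\Psi$ are compact. By Lemmas 1 and 4, the first $N$ iterations are therefore defined, and $B_0,\dots,B_N$ obey a fixed spectral bound. The constants below are independent of $N$, $\varepsilon_1$, $\varepsilon$ and $\Delta$.

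First we establish linear convergence. By (4), $\Psi(B_{k+1})\le\Psi(B_k)-C^{-1}\rho_k^2+C(\delta_k^2+\Delta)$. For $0\le j<l\le N$ it follows that
$$\sum_{k=j}^{l-1}(\rho_k^2+\sigma_k)\le C+C(l-j)\mu,\qquad\mu=\omega(C\varepsilon_1)^2+\varepsilon_1+\Delta.$$
Lemma 4(b) and the arithmetic–geometric mean inequality give
$$e_l\le\Big(\frac C{l-j}+C\mu\Big)^{(l-j)/2}e_j\le C2^{-(l-j)}e_j,\tag{18}$$
once $\varepsilon_1$ and $\Delta$ are small. Fix such an $\varepsilon_1$. Then $\sigma_k\le C2^{-k}\varepsilon$ for $k\le N$, so $\sigma_N\le\varepsilon_1$ if $\varepsilon$ is small. Moreover,
$$\sum_{k<N}\delta_k^2\le C\int_0^{C\varepsilon}\omega(s)^2\,\frac{ds}s,\qquad\sum_{k<N}\sigma_k^{1/2}\le C\varepsilon^{1/2},\tag{19}$$
and both bounds tend to zero with $\varepsilon$.

Let $k_1<k_2<\cdots$ be the iterations before $N$ that are short and whose update is not skipped. Cut $[0,N]$ at the points $k_i+1$ into intervals $J_0,J_1,\dots$. Within each interval, (7) holds for every update except possibly the last: by Lemma 4(c) if the iteration is not short, and trivially if the update is skipped. For any fixed $p'\in[p,2)$ we may thus apply Theorem 3 on each interval, with exponent $p'$, and add:
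$$\Psi(B_N)+C^{-1}\sum_{k<N}\rho_k^2\le K_0+C\sum_{k<N}\delta_k^2+C\sum_i\|T\|_{p',J_i}.\tag{20}$$

In case (i) there are at most two intervals. Indeed, the criterion leaves no $k_i$, while for linear constraints $v_k=0$ when $k\ge1$, so only $k_1=0$ can occur. With $p'=p$ the last sum is at most $2\Delta$. In case (iii), with $p'=1$, it is at most $\Delta$.

In case (ii) take $p<p'<2$, and let $\bar e_k=\max_{k\le j\le N}e_j$. For a short iteration $k\ge1$, Lemma 4 and (18) give $\bar e_{k+1}\le C\bar e_{k-1}^{3/2}\le\bar e_{k-1}^{4/3}$ if $\varepsilon$ is small. Since $k_{i+2}-1\ge k_i+1$, we have $|\log e_k|\ge(4/3)^{i/2-1}$ on $J_i$. By (ii), the oscillation of $T$ on $J_i$ is at most $C(4/3)^{-\beta i/2}$. By (1), the last sum in (20) is at most $C\Delta^{p/p'}$.

In every case the right side of (20) is at most $K_0+1$ for small $\varepsilon$ and $\Delta$. This completes the induction and shows that $\sum\rho_k^2<\infty$.

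By Lemma 4(b) and (19), the first sequence in (16) is square summable. The two components of the step are nearly orthogonal, so $\|v_k\|+\|h_k\|\le C\|x_{k+1}-x_k\|$. The numerator of the second sequence is $O((\rho_k+\delta_k)\|h_k\|)$ if the update is made, and $O(\theta_k\|v_k\|)$ if it is skipped. Hence this sequence is square summable too.

Finally, in case (i) Theorem 3 bounds $\|B\|_{q,[1,N]}$ independently of $N$. Therefore $B_k$ converges, and so does $H_k=T_k^TB_kT_k$. ∎

*Remark.* Theorem 17 of [6] is contained in the case $T_k\equiv I$, $\omega(s)=Cs$. Ge and Powell [10] proved convergence of the BFGS and DFP matrices along convergent unconstrained runs when the Hessian is Lipschitz. The case $t=0$ of Theorem 5 gives a local form of their result under (A₄).

The characterizations in [6] concern runs already known to converge. For such runs the variation need not be small, provided the matrices and their inverses are bounded.

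**Corollary 6.** *Let (A₁)–(A₄) and (i) hold. Suppose that $x_k,z_k\to x_*$, that $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded and positive definite, and that $\{T_k\}$ has finite $p$-variation for some $p<2$ and a nonsingular limit. Then the sequences (16) are square summable and $\{H_k\}$ converges.*

*Proof.* Absorb the limit of $T_k$ into $Z$, so that $T_k\to I$. The variation of the tails tends to zero, so Theorem 5 applies to a tail of the run. ∎

## 4. Two examples

Here $x=(\xi_1,\xi_2,\xi_3)$, $x_*=0$, and $Z$ consists of the first two coordinate vectors. In both problems below, (A₁)–(A₄) hold and $Z^T\nabla^2L_*Z=I$.

**Theorem 7.** *Let $\phi\in[0,1]$ and $\varepsilon,\Delta>0$. Consider either of the following settings:*

(a) *$p=2$, $f=\frac12(\xi_1^2+\xi_2^2)$ and $c=\xi_3$, with or without the update criterion;*

(b) *any $p>1$, $f=\frac12(\xi_1^2+\xi_2^2)+\xi_1\xi_3$ and $c=\xi_3+\xi_3^2$, without the update criterion.*

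*There is a run, with bases that need not be orthonormal, satisfying $z_{-1}=x_0$, $\|x_0\|\le\varepsilon$, $\|H_0-I\|\le\Delta$ and (15), for which $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, $x_k\to0$, and $\limsup e_{k+1}/e_k\ge1/2$.*

### 4.1. Proof for the linear constraint

Start at a feasible point. Then $e_k=\|g_k\|$, no iteration with $g_k\ne0$ is short, and
$$g_{k+1}=(I-B_k^{-1})g_k,\qquad B_k'=U(B_k,u_k,u_k).$$
Between iterations we hold a matrix $B$ and the next gradient $g$. Replacing $T$ by $ST$ changes $B$ to $S^{-T}BS^{-1}$ and leaves $g$ alone. In particular, $B$ can be changed to any nearby $\tilde B$ by taking $S=\tilde B^{-1/2}B^{1/2}=I+O(\|\tilde B-B\|)$. We call this a *correction*. All matrices $B$ below have spectrum in $[1/2,10]$.

*Aiming.* Say that the pair is *at rest* if $Bg=g\ne0$. Given a nonzero $g^+$ much shorter than $g$, choose a symmetric $Q$ with $Qg=-g^+$ and $\|Q\|=\|g^+\|/\|g\|$. Correct $B$ to $(B^{-1}+Q)^{-1}$ and iterate once. The new gradient is $g^+$. By Lemma 1 the update changes the matrix by $O(\|Q\|)$, and a second correction restores $B$. From rest, we can thus give $g$ any direction using arbitrarily small corrections.

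*Moves.* For small real $a,b$ let
$$S=\operatorname{diag}\big(\exp(-(a+b)/2),\ \exp(-(a-b)/2)\big),$$
and let $u$ be an eigenvector of $S^{-1}BS^{-1}$ with eigenvalue $\mu$. From rest, aim $g$ along $u$, replace $T$ by $ST$, and iterate once unless $\mu=1$. This iteration multiplies $g$ by $1-1/\mu$. By (3), it changes $\mu$ to $1$ and preserves the other eigenpair. The pair is again at rest. Unless stated otherwise, $\mu$ is the smaller eigenvalue.

Suppose $B$ has eigenvalues $1$ and $\exp\ell>1$, the latter with unit eigenvector $w$, where $w_1w_2\ne0$. Put $\zeta=\log|w_1/w_2|$. To first order, a move changes $\ell$ by $a+b(w_1^2-w_2^2)$ and changes $w$ by $b\coth(\ell/2)\,w_1w_2\,(w_2,-w_1)^T$. A move is therefore a smooth, consistent one-step discretization of
$$\dot\ell=\dot a+\tanh(\zeta)\,\dot b,\qquad\dot\zeta=\coth(\ell/2)\,\dot b,\tag{21}$$
where $(a,b)$ now denotes the running sum of the move parameters. Any solution of (21) in $\{\ell>0\}$, driven by a smooth path on a compact interval, can be followed as closely as desired by finitely many moves that sample the path.

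*Turning.* We claim that $\zeta$ can be brought arbitrarily near any prescribed value, with $\ell$ staying arbitrarily near its initial value, by a closed path $(a,b)$ of arbitrarily small 2-variation.

Write (21) as $\dot\chi=X\dot a+Y\dot b$, where $\chi=(\ell,\zeta)$. The Lie bracket is
$$[X,Y]=DY\,X-DX\,Y=\Big(0,\ -\frac1{2\sinh^2(\ell/2)}\Big).$$
We use the following averaging theorem [12]. Let $V(s,\chi)$, $X$, $Y$ be smooth, and suppose $\dot\chi=V\pm\frac12\alpha^2[X,Y]$ has a solution on $[0,2\pi]$. Then the solution of
$$\dot\chi=V+\alpha\sqrt N\,(X\cos Ns\pm Y\sin Ns)$$
with the same initial value exists for large $N$ and converges to it uniformly as $N\to\infty$.

For a suitable sign and a suitable value of $M\alpha^2$, the flow of $\pm\frac12M\alpha^2[X,Y]$ performs the desired turn exactly in time $2\pi$. Replace the $M$ copies of $\pm\frac12\alpha^2[X,Y]$, one at a time, by oscillations with sufficiently large integer frequencies $N_j$, where $N_{j+1}\ge4N_j$. At each replacement the remaining terms form $V$. This yields an arbitrarily close solution of (21), driven by the closed path
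$$\pi(s)=\alpha\sum_{j=1}^MN_j^{-1/2}\big(\sin N_js,\ \pm(1-\cos N_js)\big).$$
Such lacunary sums are the classical examples at the endpoint of (2); see [15]. We have
$$\|\pi(s)-\pi(s')\|\le\alpha\sum_j\min\{N_j^{1/2}|s-s'|,\,2N_j^{-1/2}\}\le6\alpha|s-s'|^{1/2}.$$
Its 2-variation is thus at most $6\alpha\sqrt{2\pi}$. Letting $M\to\infty$ with $M\alpha^2$ fixed proves the claim.

*Stages.* Let $0<\sigma\le1/10$, and start at rest with $0<\ell<1$. Perform the following cycle: turn to $\zeta>1$; increase $b$ by $\sigma$; turn to $\zeta<-1$; decrease $b$ by $\sigma$. By (21), during each change of $b$ the quantity $|\zeta|$ increases and $\ell$ gains between $\sigma\tanh1$ and $\sigma$. With accurate turns and fine moves, a cycle raises $\ell$ by between $\sigma$ and $3\sigma$. Repeat until $\ell\ge1$, which takes at most $\lceil1/\sigma\rceil$ cycles. Choose the turns so that their 2-variations sum to at most $\sigma$.

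End the stage with the move $(\sigma,0)$, using the *larger* eigenvalue. Its second iteration has error ratio $1-\exp(-\ell-\sigma)>1/2$. It leaves the pair at rest in the state $(\sigma,-\zeta)$, from which a new stage can begin.

The path of a stage is the sum of its turns, its final jump, and a path with oscillation $\sigma$ and 1-variation at most $4$. By (1), its 2-variation is $O(\sigma^{1/2})$.

Start at rest with $\ell=\bar\sigma$, $\zeta=0$ and $g$ small, and run stages with $\sigma=2^{-i}\bar\sigma$, $i=0,1,\dots$. The whole path has 2-variation $O(\bar\sigma^{1/2})$. Write $T_k=D_kC_k$, where $D_k$ is the product of the diagonal factors used so far. A correction $S$ multiplies the second factor on the left by $D^{-1}SD$, with $D$ the current diagonal product. So $\|C_0-I\|$ and the 1-variation of $\{C_k\}$ can be made as small as we like. For small $\bar\sigma$, (15) and the initial conditions hold. Each aiming step may be taken to halve $\|g\|$ at least, and no iteration increases it. This proves (a). ∎

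### 4.2. Proof for the nonlinear constraint

Let $s_k$ be the third coordinate of $x_k$, with $s_0>0$ small, and let $\iota=(1,0)^T$. Then $s_{k+1}=s_k^2/(1+2s_k)$, and the first two coordinates of $x_k$ form the vector $g_k-s_{k+1}\iota$. Again $B_k'=U(B_k,u_k,u_k)$, but now
$$g_{k+1}=(I-B_k^{-1})g_k-\nu_k\iota,\qquad\nu_k=s_{k+1}-s_{k+2}.\tag{22}$$
The last term lets us turn without any moves.

Say that the pair is at rest at time $k$ if
$$\|g_k\|\ge s_k^{5/4},\qquad\|(I-B^{-1})g_k\|\le s_k^{1/4}\|g_k\|.$$
From rest, any $g^+$ with $\|g^+\|\le s_k^{3/2}$ can be produced by aiming, now with $Qg_k=(I-B^{-1})g_k-\nu_k\iota-g^+$. The corrections are $O(s_k^{1/4})$ with an absolute constant, so their sum is $O(s_0^{1/4})$. Aiming at a vector of length $s_k^{3/2}$ fixed by $B$ keeps the pair at rest. We can therefore wait as long as we wish without changing $B$.

For a move, aim along $u$ with length $s_k^{3/2}$, which is asymptotic to $s_{k+1}^{3/4}$. If $\mu=1$, the pair is at rest once $S$ has been applied. Otherwise the matrix changes as before, and
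$$g_{k+2}=(1-1/\mu)g_{k+1}+O(s_{k+1}^2).$$
For any fixed move and all large $k$, the pair is thus at rest at time $k+2$. Moreover, $e_{k+2}/e_{k+1}$ tends to $|1-1/\mu|$ as $k\to\infty$.

For a turn, let $u'$ be obtained by rotating a unit vector orthogonal to $w$ through a small angle $\vartheta\ne0$, without reaching a coordinate axis. Then $\iota=\alpha_1w+\alpha_2u'$ and $(B-I)u'=\alpha_3w$, with all $\alpha_j\ne0$. For large $k$ we can aim at
$$g_{k+1}=\nu_{k+1}(\alpha_1/\alpha_3)Bu'.$$
The next tangential step is parallel to $u'$, and (22) gives $g_{k+2}=-\nu_{k+1}\alpha_2u'$. The updated matrix fixes $u'$, and $\nu_{k+1}/s_{k+2}\to1$, so the pair is at rest for large $k$. By (3), the other eigenvalue changes by $O(\vartheta^2)$, while $w$ rotates through $\vartheta$. Thus $M$ such steps, with angles $O(1/M)$, reach any prescribed $\zeta$ and change $\ell$ by $O(1/M)$.

Build the stages of Section 4.1 with these turns. Each stage is a finite list of operations determined by $\sigma$ and its initial matrix, so it can be carried out after waiting long enough. Its last error ratio then exceeds $1/2$. The turns contribute nothing to the path $(a,b)$, so by (1) a stage has $p$-variation $O(\sigma^{1-1/p})$. This is summable over the stages for every $p>1$.

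Start with $g_0$ fixed by $H_0$ and of length $s_0$. For small $s_0$ and $\bar\sigma$, the initial conditions and (15) hold. Finally, $g_k\to0$ by construction, so $x_k\to0$. This proves (b). ∎

### 4.3. Concluding remarks

(1) Theorem 5(i) covers orthonormal bases that converge slowly and oscillate indefinitely. For example, take $Z$ orthonormal and $m\ge2$, and let $T_k$ be a plane rotation through a small multiple of $(k+1)^{-1/5}\sin\big((k+1)^{1/3}\big)$. The $j$th oscillation has amplitude of order $j^{-3/5}$, so the $p$-variation is finite for $p>5/3$. The increments are not summable, and the distances to the limit are not square summable.

(2) Nonorthonormal bases are admitted in the characterizations of [6], and Theorem 7 uses this freedom. We have not determined the optimal exponent for exactly orthonormal bases, nor under hypothesis (ii). We also do not know whether the smallness in (15) can be removed without assuming bounded matrices as in Corollary 6.

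## References

1. N. T. An, *Secant acceleration of DC iterations*, arXiv:2612.00895 (2026).
2. R. H. Byrd, *On the convergence of constrained optimization methods with accurate Hessian information on a subspace*, SIAM J. Numer. Anal. **27** (1990), 141–153.
3. R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal. **26** (1989), 727–739.
4. R. H. Byrd and J. Nocedal, *An analysis of reduced Hessian methods for constrained optimization*, Math. Programming **49** (1991), 285–323.
5. R. H. Byrd and R. B. Schnabel, *Continuity of the null space basis and constrained optimization*, Math. Programming **35** (1986), 32–41.
6. T. F. Coleman, *On characterizations of superlinear convergence for constrained optimization*, Lectures in Applied Mathematics **26**, Amer. Math. Soc., 1990.
7. T. F. Coleman and A. R. Conn, *On the local convergence of a quasi-Newton method for the nonlinear programming problem*, SIAM J. Numer. Anal. **21** (1984), 755–769.
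8. T. F. Coleman and D. C. Sorensen, *A note on the computation of an orthonormal basis for the null space of a matrix*, Math. Programming **29** (1984), 234–242.
9. J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp. **28** (1974), 549–560.
10. R.-P. Ge and M. J. D. Powell, *The convergence of variable metric matrices in unconstrained optimization*, Math. Programming **27** (1983), 123–143.
11. P. Gill, W. Murray, M. Saunders, G. Stewart, and M. Wright, *Properties of a representation of a basis for the null space*, Math. Programming **33** (1985), 172–186.
12. J. Kurzweil and J. Jarník, *Limit processes in ordinary differential equations*, Z. Angew. Math. Phys. **38** (1987), 241–256.
13. T. Lyons, *Differential equations driven by rough signals (I): an extension of an inequality of L. C. Young*, Math. Res. Lett. **1** (1994), 451–464.
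14. J. Nocedal and M. Overton, *Projected Hessian updating algorithms for nonlinearly constrained optimization*, SIAM J. Numer. Anal. **22** (1985), 821–850.
15. L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. **67** (1936), 251–282.
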